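# Smoothing augmented Lagrangian method for Lipschitz optimization problems under an error bound or calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smoothing augmented Lagrangian method for problems whose objective and constraints are only locally Lipschitz. It uses a smoothed sharp augmented Lagrangian, a feasibility tolerance that decreases more slowly than the smoothing error, and a finite poll of trial points before each penalty increase. Assume the iterates are bounded. We show that the penalty parameters are bounded and all accumulation points are stationary if each accumulation point either is feasible with a local error bound or satisfies the extended weak Mangasarian–Fromovitz condition of Xu, Ye and Zhang. Among conditions on the constraints alone at a feasible point, the error bound is the weakest that gives bounded penalty parameters for all objectives and runs. The poll cannot be dropped in general, and a worst-case cost exponential in the dimension is unavoidable. For problems definable in an o-minimal structure, with or without the poll, the penalty parameters are bounded if and only if every accumulation point is feasible and weakly calm. We apply the results to bilevel programs.

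**Key words.** Nonsmooth optimization, smoothing function, augmented Lagrangian method, error bound, calmness, bilevel program.

## 1 Introduction

We consider the problem

$$
\text{(P)}\qquad \min\ f(x)\quad \text{s.t.}\quad g_i(x)\le 0,\ i=1,\dots,p,\qquad h_j(x)=0,\ j=p+1,\dots,q,
$$

where all functions are locally Lipschitz on $\mathbb R^n$.

A smoothing augmented Lagrangian method applies the method of multipliers to increasingly accurate smooth approximations of (P). Xu and Ye [20] introduced such a method for bilevel programs. Xu, Ye and Zhang [22] extended it to (P), using the Powell–Hestenes–Rockafellar (PHR) function. Their main theorem states that the penalty parameters are bounded, and the accumulation points stationary, under a weak Mangasarian–Fromovitz condition from [23], the EWNNAMCQ. They leave open whether calmness guarantees bounded penalty parameters.

For smooth constraints much weaker conditions are now known. The multipliers of the safeguarded PHR method are bounded under quasinormality [1] and relaxed quasinormality [3]. For constraints with locally Lipschitz gradients, Andreani, Haeser, Prado and Secchin [2] proved that the local error bound is the weakest constraint qualification with this property. Kanzow and Krüger [13] allowed a Lipschitz term in the objective, but kept the constraints smooth. For Lipschitz constraints, asymptotic regularity [16] and constant rank conditions [21] have been studied. For a smoothed sharp augmented Lagrangian and smooth data, Romero, Fernández and Torres [19] bounded the penalty parameters under linear independence and second-order sufficiency.

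In this paper we prove the following for a modified method, assuming that its iterates are bounded.

1. At feasible accumulation points, the EWNNAMCQ may be replaced by the local error bound, for arbitrary locally Lipschitz data (Theorem 3.2). No weaker condition on the constraints at such a point gives bounded penalty parameters for all objectives and runs (Theorem 3.3).
2. For definable data, a condition on function values along the iterates, called weak calmness, characterizes the boundedness of the penalty parameters together with feasibility (Theorem 3.4). Calmness implies it. This answers the question of [22] for the modified method; without definability the answer is negative (Example 4.3).

The method differs from that of [22] in two main ways, and each addresses a failure of the original.

First, we use a smoothed sharp augmented Lagrangian. The boundedness assertion of [22, Theorem 3.2] is false as stated, even for a quadratic program (Example 4.1).

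Second, we poll finitely many points before raising the penalty. Without this step the error bound theorem does not extend to Lipschitz constraints: gradient steps can converge to a feasible nonstationary point (Example 4.2). The required poll size is independent of the accuracy, but may be exponential in $n$. Proposition 4.1 shows that no method based on evaluating the functions and the smoothed gradients avoids an exponential cost. For the bilevel programs considered here no poll is needed.

Polling along a dense set of directions is borrowed from direct search [5, 11], and the smoothing of the penalty term is that of [18]. The curve selection argument is in the tradition of Łojasiewicz inequalities [14], which were applied to augmented Lagrangian methods in [4]. The lower bound is a resisting oracle argument [17].

Section 2 presents the constraint qualifications. Section 3 contains the algorithm and its convergence. Section 4 gives examples and the application to bilevel programs.

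We write $F_0=f$ and $F=(F_1,\dots,F_q)=(g_1,\dots,g_p,h_{p+1},\dots,h_q)$. The feasible set is $S$, the distance to a set $Z$ is $d_Z$, and $\mathbb B$ is the closed unit ball. We let $\Lambda=\mathbb R^p_+\times\mathbb R^{q-p}$ and

$$P(x)=\max\{0,\ g_1(x),\dots,g_p(x),\ |h_{p+1}(x)|,\dots,|h_q(x)|\}.$$

## 2 Constraint qualifications

Let $\partial\varphi$ be the Clarke generalized gradient [8]. The Goldstein subdifferential [12] is $\partial_r\varphi(x)=\operatorname{co}\bigcup_{\|y-x\|\le r}\partial\varphi(y)$.

**Definition 2.1 (Stationary point).** A point $\bar x\in S$ is stationary if there is $\lambda\in\Lambda$ with $0\in\partial f(\bar x)+\sum_{i=1}^q\lambda_i\partial F_i(\bar x)$ and $\lambda_ig_i(\bar x)=0$ for $i\le p$.

**Definition 2.2.** A family of $C^1$ functions $\{\varphi_\rho:\rho>0\}$ is a gradient consistent smoothing of $\varphi$ if, for every $x$, as $z\to x$ and $\rho\uparrow\infty$, we have $\varphi_\rho(z)\to\varphi(x)$ and the limit points of $\nabla\varphi_\rho(z)$ form a nonempty subset of $\partial\varphi(x)$.

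We fix such smoothings $F^i_\rho$ of $F_i$, $i=0,\dots,q$, and define $f_\rho$, $F_\rho$ and $P_\rho$ accordingly.

**Definition 2.3.** A positive function $\omega$ with $\omega(\rho)\to0$ as $\rho\to\infty$ is an *accuracy rate* if every compact set $X$ has a constant $C$ such that, for all large $\rho$ and with $r=C\omega(\rho)$,

$$
|F^i_\rho(x)-F_i(x)|\le r,\qquad \operatorname{dist}\big(\nabla F^i_\rho(x),\partial_rF_i(x)\big)\le r\qquad (x\in X,\ 0\le i\le q). \tag{2.1}
$$

For example, convolution with a kernel supported in $\rho^{-1}\mathbb B$ has the rate $1/\rho$.

**Lemma 2.1.** Gradient consistent smoothings always have an accuracy rate.

**Proof.** By a diagonal argument, it suffices to prove (2.1) for fixed $X$ and $r>0$ and all large $\rho$. The first inequality follows from Definition 2.2 and compactness.

Suppose the second fails for $\varphi=F_i$ at points $z_k\to x$, with $\rho_k\uparrow\infty$. For large $k$ we have $\partial\varphi(x)\subseteq\partial_r\varphi(z_k)$, so gradient consistency forces $\|\nabla\varphi_{\rho_k}(z_k)\|\to\infty$. Let $L$ be a Lipschitz constant of $\varphi$ on $x+\mathbb B$. The minimizers $y_k$ of $\varphi_{\rho_k}+(L+1)\|\cdot-x\|$ on this ball tend to $x$, so eventually $\|\nabla\varphi_{\rho_k}(y_k)\|\le L+1$. At some point of the segment $[y_k,z_k]$ the gradient then has norm $L+2$. A limit of these gradients lies in $\partial\varphi(x)\subseteq L\mathbb B$, a contradiction. ∎

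In the following definitions $\{x^k\}$ is an iteration sequence, with smoothing parameters $\rho_k\uparrow\infty$ and tolerances $\varepsilon_k\downarrow0$.

**Definition 2.4 (EWNNAMCQ [22, 23]).** This condition holds at an accumulation point $\bar x$ if, whenever $x^k\to\bar x$ and $\nabla F^i_{\rho_k}(x^k)\to v_i$ along a subsequence,

$$\mu\in\Lambda,\quad \sum_{i=1}^q\mu_iv_i=0,\quad \mu^TF(\bar x)\ge0\quad\Longrightarrow\quad\mu=0.$$

**Definition 2.5 (Error bound).** The error bound holds at $\bar x\in S$ if $d_S(x)\le\kappa P(x)$ for some $\kappa>0$ and all $x$ near $\bar x$.

**Definition 2.6 (Calmness and weak calmness).** Problem (P) is *calm* at $\bar x\in S$ if $f(x)+\kappa P(x)\ge f(\bar x)$ for some $\kappa\ge 0$ and all $x$ near $\bar x$. It is *weakly calm* at a feasible accumulation point $\bar x$ if every subsequence $\{x^k\}_{k\in K}$ converging to $\bar x$ has a constant $\kappa\ge0$ with

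$$f(x^k)+\kappa\big(P(x^k)+\varepsilon_k\big)\ge f(\bar x),\qquad k\in K.$$

The first notion is equivalent to Clarke's calmness at a local solution [7]. It implies the second, which does not require $\bar x$ to be a local solution.

We also use two classes of functions. Following [6], $\varphi$ is *subsmooth* at $\bar x$ if for each $\delta>0$,

$$\varphi(z)\ge\varphi(y)+w^T(z-y)-\delta\|z-y\|\quad\text{for all } y,z \text{ near }\bar x\text{ and } w\in\partial\varphi(y).$$

The sum of a convex function and a $C^1$ function is subsmooth.

Problem (P) is *tame* at $\bar x$ if the restrictions of $F_0,\dots,F_q$ to some closed ball around $\bar x$ are definable in one o-minimal structure on the real field [10]. This covers semialgebraic and subanalytic data, and data built from them with $\exp$. The smoothing functions need not be definable.

## 3 Smoothing augmented Lagrangian method

For $\lambda\in\Lambda$, $c>\|\lambda\|_\infty$ and $\varepsilon,\rho>0$, define

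$$
G^{\lambda,c}_{\rho,\varepsilon}(x)=f_\rho(x)+\max\Big\{\mu^TF_\rho(x)-\frac{\varepsilon}{2c}\|\mu-\lambda\|^2:\ \mu\in\Lambda,\ \|\mu-\lambda\|_\infty\le c\Big\}. \tag{3.1}
$$

With $\psi(t)=\max\{-1,\min\{t,1\}\}$, the unique maximizer is

$$
\mu_i=\max\{0,\lambda_i+c\,\psi(F^i_\rho(x)/\varepsilon)\}\quad(i\le p),\qquad \mu_j=\lambda_j+c\,\psi(F^j_\rho(x)/\varepsilon)\quad(j>p). \tag{3.2}
$$

Hence the function (3.1) is $C^1$, with gradient $\nabla f_\rho(x)+\sum_i\mu_i\nabla F^i_\rho(x)$.

For equality constraints, (3.1) tends to the sharp augmented Lagrangian $f+\lambda^Th+c\|h\|_1$ as $\varepsilon\downarrow0$ and $\rho\uparrow\infty$. Thus $c$ is an exact penalty parameter. Where $P_\rho(x)\le\varepsilon$, (3.1) is the PHR function with coefficient $c/\varepsilon$. So a bound on $c$ bounds the multipliers, but not the curvature of the subproblems.

Fix a dense sequence $\{d^j\}_{j\ge1}$ in $\mathbb R^n$ and a nondecreasing, nonnegative, integer-valued function $N$. The algorithm *polls* if $N(c)\to\infty$ as $c\to\infty$, however slowly. The choice $N\equiv0$ is also allowed.

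**Algorithm 3.1.** Choose $M\ge0$, $c_0>M$, $\tau>1$, $\hat\eta>0$, and sequences $\rho_k\uparrow\infty$, $\varepsilon_k\downarrow0$ with

$$\omega(\rho_k)=o(\varepsilon_k) \tag{3.3}$$

for an accuracy rate $\omega$. Choose $z\in\mathbb R^n$ and $\bar\lambda^0\in\Lambda_M:=\{\lambda\in\Lambda:\|\lambda\|_\infty\le M\}$. Set $k=0$, and write $G_k=G^{\bar\lambda^k,c_k}_{\rho_k,\varepsilon_k}$.

1. Find $x$ with $G_k(x)\le G_k(z)$ and $\|\nabla G_k(x)\|\le\hat\eta\varepsilon_k$.
2. If $P_{\rho_k}(x)\ge\varepsilon_k$, evaluate $G_k$ at $y=x+P_{\rho_k}(x)d^j$ for $1\le j\le N(c_k)$. If one of these points satisfies $G_k(y)\le G_k(x)-\varepsilon_k$, set $z=y$ and return to Step 1.
3. Set $x^k=x$. Let $\lambda^k$ be the maximizer (3.2) at $x^k$, and let $\bar\lambda^{k+1}$ be its projection onto $\Lambda_M$.
4. If
$$P_{\rho_k}(x^k)<\varepsilon_k, \tag{3.4}$$
set $c_{k+1}=c_k$. Otherwise set $c_{k+1}=\tau c_k$. Set $z=x^k$, increase $k$ by one, and go to Step 1.

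For instance, $\rho_k=2^k$ and $\varepsilon_k=(k+1)^{-1/2}$ satisfy (3.3) whenever $\omega(\rho)=O(1/\ln\rho)$. The $o$ in (3.3) cannot be replaced by $O$. Indeed, for $h(x)=|x|$, $h_\rho(x)=\sqrt{x^2+\rho^{-2}}$ and $\varepsilon_k=1/\rho_k$, test (3.4) always fails.

If $G_k$ has bounded lower level sets, the gradient method with Armijo steps completes Step 1 in finitely many steps. Step 2 then returns to Step 1 at most $(G_k(z)-\inf G_k)/\varepsilon_k$ times, where $z$ is the starting point of iteration $k$.

**In the convergence results we assume that the algorithm generates an infinite bounded sequence $\{x^k\}$.**

Let $r_k=C\omega(\rho_k)$, with $C$ taken from Definition 2.3 for a compact set containing all the balls $x^k+\mathbb B$. For large $k$, choose $v_i^k\in\partial_{r_k}F_i(x^k)$ within distance $r_k$ of $\nabla F^i_{\rho_k}(x^k)$. These vectors are bounded, and

$$
\Big\|v_0^k+\sum_{i=1}^q\lambda_i^kv_i^k\Big\|\le\hat\eta\varepsilon_k+(1+q\|\lambda^k\|_\infty)r_k. \tag{3.5}
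$$

Since $c_k>M$, formula (3.2) also gives

$$
i\le p,\ \ \lambda_i^k>0\quad\Longrightarrow\quad F^i_{\rho_k}(x^k)>-\varepsilon_k. \tag{3.6}
$$

The following lemma describes what happens when the penalty parameters diverge.

**Lemma 3.1.** Suppose $\{c_k\}$ is unbounded, and let $s_k=P_{\rho_k}(x^k)$. There is a subsequence along which $x^k$ converges to a point $\bar x$, $c_k\to\infty$ and $s_k\ge\varepsilon_k$. Along it,

$$
r_k=o(s_k),\qquad \frac{P(x^k)}{s_k}\to1,\qquad \frac{\|\lambda^k\|_\infty}{c_k}\to1,\qquad \sum_{i=1}^q\lambda_i^kv_i^k=o(c_k), \tag{3.7}
$$

$$
(\lambda^k)^TF(x^k)\ge(1-o(1))\,c_ks_k, \tag{3.8}
$$

and, for large $k$, $|F_i(x^k)|\le2s_k$ whenever $\lambda_i^k\ne0$.

**Proof.** Test (3.4) fails infinitely often. Take a convergent subsequence of the corresponding iterates. The first two relations in (3.7) follow from (2.1) and (3.3).

Put $b=F_{\rho_k}(x^k)$. If $\lambda_i^k\ne0$, then $|b_i|\le s_k$ by (3.6), which gives the last assertion. For such $i$ we also have $\lambda_i^k=\bar\lambda_i^k+c_k\psi(b_i/\varepsilon_k)$, so $\lambda_i^kb_i\ge-Ms_k$. An index $l$ attaining the maximum in $P_{\rho_k}(x^k)$ has $|b_l|=s_k\ge\varepsilon_k$, and hence $\lambda_l^k=\bar\lambda_l^k+c_k\operatorname{sign}b_l$. Therefore

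$$c_k-M\le\|\lambda^k\|_\infty\le c_k+M,\qquad (\lambda^k)^Tb\ge(c_k-qM)s_k.$$

Replacing $b$ by $F(x^k)$ changes the product by $O(c_kr_k)$, which proves (3.8). The last relation in (3.7) follows from (3.5). ∎

**Theorem 3.1.** If $\{c_k\}$ is bounded, then $\{\lambda^k\}$ is bounded and every accumulation point of $\{x^k\}$ is a stationary point of (P).

**Proof.** We have $\|\lambda^k\|_\infty\le M+c_k$, and (3.4) holds for all large $k$. So every accumulation point $\bar x$ is feasible. Pass to a subsequence with $x^k\to\bar x$, $\lambda^k\to\lambda$ and $v_i^k\to v_i$. Since $\partial F_i$ is upper semicontinuous with compact convex values, $v_i\in\partial F_i(\bar x)$. Then (3.5) gives $v_0+\sum_i\lambda_iv_i=0$, and (3.6) gives complementarity. ∎

We now state the main theorem.

**Theorem 3.2.** Suppose each accumulation point $\bar x$ of $\{x^k\}$ satisfies at least one of the following conditions.

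- (a) The EWNNAMCQ holds at $\bar x$.
- (b) The point $\bar x$ is feasible, the error bound holds at $\bar x$, and the algorithm polls.
- (c) The point $\bar x$ is feasible, the error bound holds at $\bar x$, each $g_i$ is subsmooth at $\bar x$, and each $h_j$ is $C^1$ near $\bar x$.

Then $\{c_k\}$ is bounded.

**Proof.** Suppose not, and work along the subsequence of Lemma 3.1. We show that its limit $\bar x$ satisfies none of the three conditions.

(a) Along a further subsequence, $\lambda^k/c_k\to\mu\in\Lambda$ and $v_i^k\to v_i$, so that also $\nabla F^i_{\rho_k}(x^k)\to v_i$. By (3.7) and (3.8), $\mu\ne0$, $\sum_i\mu_iv_i=0$ and $\mu^TF(\bar x)\ge0$. Thus the EWNNAMCQ fails.

In cases (b) and (c) we have $s_k\to0$. For large $k$, the error bound gives $z^k\in S$ with $\|z^k-x^k\|\le2\kappa s_k$.

(b) Let $L>0$ be a Lipschitz constant of $F_0,\dots,F_q$ near $\bar x$. By compactness there is $N_0$ such that every point of $2\kappa\mathbb B$ lies within $1/(8qL)$ of one of $d^1,\dots,d^{N_0}$. For large $k$ we have $N(c_k)\ge N_0$. Hence some point $y^k$ polled at $x^k$ satisfies $\|y^k-z^k\|\le s_k/(8qL)$. It follows that

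$$\|y^k-x^k\|=O(s_k),\qquad P_{\rho_k}(y^k)\le \frac{s_k}{8q}+r_k.$$

Every $\mu$ admissible in (3.1) satisfies $\mu^TF_{\rho_k}(y^k)\le q(c_k+M)P_{\rho_k}(y^k)$. Therefore

$$G_k(y^k)\le f(x^k)+\big(\tfrac18+o(1)\big)c_ks_k.$$

To bound $G_k(x^k)$ from below, take $l$ as in the proof of Lemma 3.1. Set $\mu_l=\lambda^k_l$ and $\mu_i=0$ for $i\ne l$. This $\mu$ is admissible because $c_k>M$. Using $\varepsilon_k\le s_k$, we obtain

$$
G_k(x^k)\ge f_{\rho_k}(x^k)+(c_k-M)s_k-\frac{c_k\varepsilon_k}{2}-\frac{qM^2\varepsilon_k}{2c_k}\ge f(x^k)+\big(\tfrac12-o(1)\big)c_ks_k.
$$

Thus $G_k(y^k)\le G_k(x^k)-c_ks_k/4\le G_k(x^k)-\varepsilon_k$ for large $k$. Step 2 would then have returned to Step 1 instead of accepting $x^k$, a contradiction.

(c) Let $\|y-x^k\|\le r_k$ and $w\in\partial g_i(y)$. Subsmoothness and $r_k=o(s_k)$ give

$$g_i(z^k)\ge g_i(x^k)+w^T(z^k-x^k)-o(s_k),$$

uniformly in $y$ and $w$. By taking convex combinations, the same holds for $w=v_i^k$. For $h_j$ the corresponding relation holds with equality. Multiplying by $\lambda^k$ and using (3.7) and (3.8), we get

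$$
0\ge(\lambda^k)^TF(z^k)\ge(\lambda^k)^TF(x^k)+\Big(\sum_i\lambda_i^kv_i^k\Big)^T(z^k-x^k)-o(c_ks_k)\ge(1-o(1))c_ks_k,
$$

a contradiction. ∎

The number $N_0$ does not depend on $\varepsilon_k$. A net with the required property exists with at most $(1+32q\kappa L)^n$ points. Moreover, when $\{c_k\}$ is bounded, so is the number $N(c_k)$ of points in each poll.

We next show that the error bound cannot be weakened. For the multipliers of the PHR method with smooth constraints, the corresponding result is in [2].

**Theorem 3.3.** Suppose the error bound fails at $\bar x\in S$. Then, for any smoothing of the constraints and any poll, there are a Lipschitz objective $f$ for which $\bar x$ is the unique solution of (P), and a run of Algorithm 3.1 with $x^k\to\bar x$ and $c_k\to\infty$.

**Proof.** Choose $z^j\to\bar x$ with $d_S(z^j)>jP(z^j)$. The compact set $Z=\{\bar x,z^1,z^2,\dots\}$ meets $S$ only at $\bar x$. Put $f=2d_Z-d_S$. This function is Lipschitz and coercive, and on $S$ it is positive except for $f(\bar x)=0$. Let $P_1=\sum_i\max\{g_i,0\}+\sum_j|h_j|\le qP$. Evaluating at $z^j$ with $j\ge qc$ shows that

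$$\min\,(f+cP_1)<0\quad\text{for every }c>0. \tag{3.9}$$

Smooth $f$ by convolution, take $M=0$, and choose the parameters so that (3.3) holds and $\tau^k\varepsilon_k\to0$. Then $G_k\ge f_{\rho_k}$. Also $G_k-(f+c_kP_1)\to0$ uniformly on compact sets, because $c_k\le\tau^kc_0$.

Let Step 1 return a global minimizer $x^k$ of $G_k$, which no poll can improve. Since $G_k(\bar x)\to0$, these points are bounded, and

$$f(x^k)+c_kP_1(x^k)\le\min\,(f+c_kP_1)+o(1). \tag{3.10}$$

If $c_k$ were eventually constant, every accumulation point would be feasible, so $\liminf f(x^k)\ge0$. This contradicts (3.9) and (3.10). Hence $c_k\to\infty$. By (3.10), every accumulation point is then feasible with $f\le0$, so $x^k\to\bar x$. ∎

Theorem 3.3 leaves room for conditions that involve the objective. For tame problems we find the exact condition, using the following lemma.

**Lemma 3.2.** Let (P) be tame at $\bar x$. Consider any sequences $x^k\to\bar x$, $0<s_k\to0$, $0\le r_k=o(s_k)$, $\lambda^k\in\mathbb R^q$ and $v_i^k\in\partial_{r_k}F_i(x^k)$. Suppose that, for a constant $C$,

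$$
\Big\|v_0^k+\sum_{i=1}^q\lambda_i^kv_i^k\Big\|\le C(1+\|\lambda^k\|_\infty)s_k,\qquad |F_i(x^k)|\le Cs_k\ \text{ whenever }\lambda_i^k\ne0. \tag{3.11}
$$

(i) If $\{\lambda^k\}$ is bounded, then $f(\bar x)-f(x^k)=(\lambda^k)^TF(x^k)+o(s_k)$.

(ii) If $\|\lambda^k\|_\infty\to\infty$ and $(\lambda^k)^TF(x^k)\ge\frac12\|\lambda^k\|_\infty s_k$, then

$$\liminf_{k\to\infty}\frac{f(\bar x)-f(x^k)}{(\lambda^k)^TF(x^k)}\ge1.$$

**Proof.** We use three known facts.

- A definable family of nonempty sets has a definable selection [10].
- A definable function on $(0,s_0)$ is $C^1$, monotone and of constant sign on some smaller interval $(0,s_1)$ [10].
- If $\varphi$ is definable and locally Lipschitz and $y$ is a $C^1$ curve, then for almost every $s$ we have $(\varphi\circ y)'(s)=w^Ty'(s)$ for all $w\in\partial\varphi(y(s))$ [9, Theorem 5.8].

The graph of $\partial\varphi$ is definable. So for a definable curve the exceptional set in the third fact is definable, hence finite.

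By the second fact, the derivative of a definable function $u$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. The mean value theorem then gives

$$u(s)=O(s)\quad\Longrightarrow\quad u'(s)=u(s)/s+o(1). \tag{3.12}$$

If $u$ is bounded, then $su'(s)\to0$. Otherwise $u'$ would have constant sign and satisfy $|u'(s)|\ge b/s$ near $0$ for some $b>0$, and $u$ would be unbounded.

*Step 1: reduction to a curve.* If (i) fails, there are $\theta,R>0$ such that infinitely many terms satisfy

$$\|\lambda\|_\infty\le R,\qquad |f(\bar x)-f(x)-\lambda^TF(x)|\ge\theta s. \tag{3.13}$$

If (ii) fails, there is $\theta\in(0,1)$ such that infinitely many terms satisfy

$$\lambda^TF(x)\ge\tfrac12\|\lambda\|_\infty s,\qquad f(\bar x)-f(x)\le\theta\,\lambda^TF(x). \tag{3.14}$$

By Carathéodory's theorem, each $v_i$ is a convex combination $\sum_{l=0}^n\alpha_{il}w_{il}$, where $w_{il}\in\partial F_i(y_{il})$ and $\|y_{il}-x\|\le r$. For small $t>0$, let $Z_t$ be the set of all tuples $(x,s,\lambda,\alpha,y,w)$ with convex weights $\alpha$ and $w_{il}\in\partial F_i(y_{il})$ that satisfy (3.11) and

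$$\|x-\bar x\|\le t,\qquad 0<s\le t,\qquad\|y_{il}-x\|\le ts.$$

In case (i) we also require (3.13). In case (ii) we require (3.14) and $\|\lambda\|_\infty\ge1/t$.

These sets are nonempty and form a definable family, so they have a definable selection. Its component $s(t)$ is positive and tends to zero. It is therefore continuous and strictly increasing near zero, and we may use $s$ as the parameter. For small $s$ all components are then $C^1$, with $x(s)\to\bar x$ and $y_{il}(s)-x(s)=o(s)$. Each $\lambda_i$ vanishes either identically or nowhere.

*Step 2: differentiation along the curve.* Both $y_{il}-x$ and $F_i(y_{il})-F_i(x)$ are $o(s)$. By (3.12), their derivatives are $o(1)$. Since $w_{il}$ is bounded,

$$w_{il}^Tx'=w_{il}^Ty_{il}'+o(1)=(F_i\circ y_{il})'+o(1)=(F_i\circ x)'+o(1).$$

Averaging over $l$ gives $v_i^Tx'=(F_i\circ x)'+o(1)$. If $\lambda_i\ne0$, then (3.11) and (3.12) also give $(F_i\circ x)'=F_i(x)/s+o(1)$.

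Now take the inner product of the vector in (3.11) with $x'$, and use $s\|x'\|\to0$. With $a(s)=\lambda^TF(x)/s$, we obtain

$$-(f\circ x)'(s)=a(s)+o(1+\|\lambda(s)\|_\infty). \tag{3.15}$$

*Step 3: conclusion.* In case (i), $a$ is bounded and so has a finite limit $a^*$. By (3.15), $(f(\bar x)-f(x(s)))/s\to a^*$. This contradicts (3.13).

In case (ii), $a(s)\ge\frac12\|\lambda(s)\|_\infty\to\infty$, so $a$ is decreasing in $s$ near zero. Fix $\theta'\in(\theta,1)$. By (3.15), $-(f\circ x)'\ge\theta'a$ near zero. For some $\xi\in(0,s)$, the mean value theorem gives

$$f(\bar x)-f(x(s))=-s\,(f\circ x)'(\xi)\ge\theta's\,a(\xi)\ge\theta's\,a(s)>\theta\,\lambda^TF(x(s)).$$

This contradicts (3.14). ∎

**Theorem 3.4.** Suppose (P) is tame at every feasible accumulation point of $\{x^k\}$. With or without polling, $\{c_k\}$ is bounded if and only if every accumulation point is feasible and weakly calm. In that case $|f(x^k)-f(\bar x)|=O(\varepsilon_k)$ along every subsequence converging to a point $\bar x$.

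**Proof.** Let $\{c_k\}$ be bounded. By Theorem 3.1, the accumulation points are feasible and $\{\lambda^k\}$ is bounded. By (3.4)–(3.6), condition (3.11) holds for large $k$ with $s_k=\varepsilon_k$. Along any subsequence converging to $\bar x$, Lemma 3.2(i) gives $|f(x^k)-f(\bar x)|=O(\varepsilon_k)$. This implies weak calmness.

Conversely, let $\{c_k\}$ be unbounded, and take the subsequence of Lemma 3.1. Suppose its limit $\bar x$ is feasible, so that $s_k\to0$. By (3.5) and Lemma 3.1, the hypotheses of Lemma 3.2(ii) hold for large $k$. Hence

$$f(\bar x)-f(x^k)\ge(1-o(1))\,c_ks_k.$$

On the other hand, $P(x^k)+\varepsilon_k\le3s_k$ for large $k$. Since $c_k\to\infty$, (P) is not weakly calm at $\bar x$. ∎

The proofs of Theorems 3.2 and 3.4 exclude the same limit point, so their conditions can be combined.

**Corollary 3.1.** Suppose each accumulation point $\bar x$ of the bounded sequence $\{x^k\}$ satisfies one of conditions (a)–(c) of Theorem 3.2, or the following one.

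- (d) The point $\bar x$ is feasible, and (P) is tame and weakly calm (for instance, calm) at $\bar x$.

Then the penalty parameters and multipliers are bounded, and every accumulation point is stationary.

## 4 Applications and examples

### 4.1 Illustrative examples for general problems

The first example explains why we replaced the PHR function.

**Example 4.1.** Apply Algorithm 3.1 of [22] to

$$\min\ \tfrac12(x-a)^2\quad\text{s.t.}\quad x=0,$$

where $a$ exceeds the multiplier safeguard $\lambda_{\max}$ and each function is its own smoothing. The EWNNAMCQ holds everywhere. We use the notation of [22].

The algorithm cannot terminate, since that requires $\bar\lambda^k=a$. The subproblems are strongly convex quadratics, so the stationarity test is passed infinitely often and $\rho_k\to\infty$. At those iterations,

$$(1+c_k)x^{k+1}>a-\lambda_{\max}-\hat\eta/\rho_k.$$

If $\{c_k\}$ were bounded, these $x^{k+1}$ would stay away from zero. The feasibility test would then fail infinitely often, and each failure adds $\sigma_{k+1}\to\infty$ to $c_k$. So $c_k\to\infty$, contrary to [22, Theorem 3.2]. The proof there uses $c_k\varepsilon_k\to\infty$ at the failing iterations, which the update rule does not ensure.

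Removing the safeguard is not a general remedy. For $\min\,x^2-|x|^{3/2}$ s.t. $x=0$, every local minimizer of the PHR function satisfies $x\neq0$ and $\frac34|x|^{-1/2}\le2+c$, whatever the multiplier.

The next example explains the poll.

**Example 4.2.** Let $n\ge2$, write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and let $u\in\mathbb R^{n-1}$ be a unit vector. Consider

$$
\min\ \tfrac12(t-1)^2\quad\text{s.t.}\quad g^u(t,y):=\min\big\{\|y\|+t^2,\ 10\|y-t^2u\|\big\}\le0. \tag{4.1}
$$

The feasible set is the parabola $y=t^2u$. Since $g^u(x)\ge\|y-t^2u\|\ge d_S(x)$, the error bound holds globally with $\kappa=1$. The Lipschitz constant of $g^u$ on $\{|t|\le2\}$ is bounded independently of $n$.

At a feasible point,

$$\partial g^u(t,t^2u)=\{10(-2t\,u^Tw,\,w):\|w\|\le1\}.$$

Hence $(1,u)$ is the only stationary point.

At a point other than the origin where the two pieces of $g^u$ are equal, we have $t\ne0$, $y\ne0$ and $y\ne t^2u$. Both pieces are smooth there, with different gradients, and $\partial g^u$ is the segment joining these gradients. Let $w$ be the unit vector along $y-t^2u$. If this segment contained zero, we would have $y/\|y\|=-w$ and $w=u$. But $y=-\|y\|u$ gives $w=-u$, a contradiction. Neither piece alone is critical at an infeasible point where it is active. So $0\notin\partial g^u(x)$ at every infeasible $x$.

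To smooth $g^u$, put

$$A=\sqrt{\|y\|^2+\rho^{-2}}+t^2,\qquad B=\sqrt{\|y-t^2u\|^2+\rho^{-2}},\qquad g^u_\rho=A-\pi_\rho(A-10B).$$

Here $\pi_\rho(s)=\frac\rho2(s+\frac1{2\rho})^2$ for $|s|\le\frac1{2\rho}$, and $\pi_\rho(s)=\max\{s,0\}$ otherwise. The gradient of $g^u_\rho$ is a convex combination of $\nabla A$ and $10\nabla B$. Gradient consistency follows from the descriptions of $\partial g^u$ above, and is immediate where only one piece is active.

Thus condition (a) of Theorem 3.2 holds at every infeasible point, and the error bound holds at every feasible point. **With polling, every bounded run converges to $(1,u)$.**

Now let $C_u=\{(t,y):\|y-t^2u\|<t^2/4\}$. Outside $C_u$ we have $10B-A\ge9B-2t^2\ge B\ge1/\rho$. Consequently,

$$
x\notin C_u\quad\Longrightarrow\quad g^u(x)=\|y\|+t^2,\ \text{ and }\ g^u_\rho=A\text{ near }x. \tag{4.2}
$$

The axis $y=0$ does not meet $C_u$, so gradient steps that start on the axis stay on it. In particular, if the algorithm of [22] starts there, none of its accumulation points is stationary.

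For our algorithm with gradient steps and no poll, Step 1 gives $|(1+2\lambda^k)t^k-1|\le\hat\eta\varepsilon_k$. So $\{t^k\}$ is bounded. Along a subsequence with nonzero limit, (3.4) would fail and $\lambda^k\to\infty$, which is impossible. **Without polling, the iterates converge to the feasible nonstationary point $0$.** Each $G_k$ is strictly convex near the axis, so the iterates approximate strict local minimizers of the subproblems.

The same example gives a lower bound.

**Proposition 4.1.** Consider any method, possibly randomized, that learns the constraint of (4.1) only by evaluating $g^u$, $g^u_\rho$ and $\nabla g^u_\rho$ at points and parameters of its choice. For every $J$ there is a unit vector $u$ such that the probability that one of its first $J$ points lies within $1/20$ of the stationary point is at most $J\,2^{2-n}$.

**Proof.** By comparing volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{n-2}$ has at least $2^{n-2}$ points. Lift them to the upper unit hemisphere of $\mathbb R^{n-1}$. The resulting vectors $u$ are still $\frac12$-separated, so their sets $C_u$ are disjoint. Each $C_u$ contains the ball of radius $1/20$ around $(1,u)$.

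Run the method with the answers in (4.2), which do not depend on $u$. Its first $J$ points meet at most $J$ of the sets $C_u$. For every other $u$ the answers are correct, so the true run is the same and misses the ball. Averaging over $u$ and over the random choices of the method proves the claim. ∎

Finally, tameness cannot be omitted from Theorem 3.4.

**Example 4.3.** Let $h(x)=e^{-1/x^2}$ and $f(x)=h(x)\sin x^{-3}$, with $h(0)=f(0)=0$. These $C^\infty$ functions serve as their own smoothings. The problem $\min f$ s.t. $h=0$ is calm at $0$ with $\kappa=1$. The quotient

$$f'(x)/h'(x)=\sin x^{-3}-\tfrac{3}{2x}\cos x^{-3}$$

takes every real value at arbitrarily small $x>0$.

Take $M=0$ and $c_k=4\tau^k$. Choose $x^k\downarrow0$ with $f'(x^k)+c_kh'(x^k)=0$, and set $\varepsilon_k=h(x^k)$. Then $\nabla G_k(x^k)=0$ and (3.4) fails. If each $x^k$ is chosen small enough, then

$$G_k(x^k)\le(1+c_k/2)\varepsilon_k\le\varepsilon_{k-1}\le G_k(x^{k-1}).$$

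For small enough $x^k$ the poll also fails, because $|G_k'|\le|f'|+c_k|h'|$ tends to zero at the origin. So this is a run, started at $x^0$, with $x^k\to0$ and $c_k\to\infty$.

### 4.2 Applications to the bilevel program

Consider the simple bilevel program

$$\min\ U(x,y)\quad\text{s.t.}\quad a_i(x,y)\le0,\ i=1,\dots,l,\qquad y\in\operatorname*{argmin}_{y'\in Y}\ell(x,y').$$

Here $U$ and $a_i$ are $C^1$, $\ell$ is $C^2$, and $Y\subset\mathbb R^m$ is compact and convex with nonempty interior. Let $V(x)=\min_{y\in Y}\ell(x,y)$. As in [22], we consider points with $y$ in the interior of $Y$ and use the combined program of [24]:

$$
\text{(CP)}\qquad\min\ U(x,y)\quad\text{s.t.}\quad \ell(x,y)-V(x)\le0,\quad a_i(x,y)\le0,\quad\nabla_y\ell(x,y)=0.
$$

We smooth $V$ by the integral entropy function of [15],

$$\gamma_\rho(x)=-\rho^{-1}\ln\int_Y e^{-\rho\ell(x,y)}\,dy.$$

**Lemma 4.1.** The function $\ell-V$ is subsmooth, and its smoothing $\ell-\gamma_\rho$ has the accuracy rate $\omega(\rho)=\sqrt{\ln\rho/\rho}$, $\rho\ge2$.

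**Proof.** We work on a large ball in $x$. Let $y^*$ minimize $\ell(x,\cdot)$ on $Y$. The set $y^*+\rho^{-1}(Y-y^*)\subseteq Y$ has volume $\rho^{-m}\operatorname{vol}Y$, and on it $\ell-V=O(1/\rho)$. Since $\ell\ge V$ on $Y$, we get $|\gamma_\rho-V|\le e_\rho$ with $e_\rho=O(\ln\rho/\rho)$.

Choose $L$ so that $\frac L2\|x\|^2-\ell(x,y)$ is convex in $x$ on the ball for all $y\in Y$. Then $\frac L2\|x\|^2-V$ is convex, which proves subsmoothness. By Hölder's inequality, $\frac L2\|x\|^2-\gamma_\rho$ is convex too. With $w=-\nabla\gamma_\rho(x)$, it follows that

$$\Phi(z):=-V(z)-w^T(z-x)+\big(\tfrac L2+1\big)\|z-x\|^2\ \ge\ \Phi(x)-2e_\rho+\|z-x\|^2.$$

A minimizer $z$ of $\Phi$ on $x+\mathbb B$ therefore satisfies $\|z-x\|\le\sqrt{2e_\rho}$. For large $\rho$ it is an interior point, so $w\in\partial(-V)(z)+(L+2)(z-x)$. Since $\nabla\ell$ is locally Lipschitz, (2.1) follows. ∎

Hence Corollary 3.1 applies to (CP) **without polling**. For bounded iterates, it suffices that each accumulation point satisfy the EWNNAMCQ, or be feasible with the error bound, or be feasible, tame and calm.

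Tameness holds when $U$, $a_i$, $\ell$ and $Y$ are definable in one o-minimal structure. Calmness holds when (CP) is partially calm [24], meaning that the value function constraint admits a local exact penalty, and the remaining constraints have a local error bound. This follows from Clarke's exact penalization principle [8, Proposition 2.4.3].

**Example 4.4** [22, Example 4.4]. Let $U=x^2-y$, $Y=[0,3]$ and $\ell=w^2$, where

$$w=(y-1-0.1x)^2-0.5-0.5x.$$

The boundedness of the penalty parameters was only observed numerically in [22]. Near the reported limit $(0.2145,1.8007)$ we have $V=0$ and $\partial w/\partial y\neq0$, and the feasible set is the curve $w=0$. The gradient of $\ell-V$ vanishes on this curve, so the EWNNAMCQ fails. However, $|\nabla_y\ell|=2|w|\,|\partial w/\partial y|$ gives the error bound, so Theorem 3.2(c) applies.

**Example 4.5.** Let $U=y^2-x^3$, $\ell=\frac14y^4-\frac12xy^2$ and $Y=[-2,2]$. Near the origin, $V(x)=-\frac14\max\{x,0\}^2$, and the feasible set of (CP) is

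$$\{(x,0):x\le0\}\cup\{(x,y):x=y^2\}.$$

Both constraint gradients vanish at the origin, so the EWNNAMCQ fails there. The error bound fails too, since for small $x>0$ we have $P(x,0)=x^2/4$ and $d_S(x,0)=x$.

For $x\le0$ we have $U\ge0$. For $0\le x\le1$,

$$x^3\le x^2\le2(y^2-x)^2+2y^4=8(\ell-V)+2y^4.$$

Thus $U+8P\ge0$ near the origin, and (CP) is calm there. By Theorem 3.4, every run that converges to the origin has bounded penalty parameters.
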